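\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[bookmarks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sH}{\mathrm{H}}
\newcommand{\sL}{\mathrm{L}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}
\title{\LARGE\bf How Far Can Roadside Advice Reduce Misbehavior?\\ Tight Large-Fine Bounds for V2I Inspection\\ on Two M/M/1 Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inspection game of Wu, Jin, Amin and Jaillet, the operator cannot commit to inspect, and a fraction of order $1/F$ of the low-priority vehicles use the priority lane, where $F$ is the fine. We determine how far this fraction can be lowered by messages alone. We keep their payoffs and their two M/M/1 lanes. We let the road-side unit commit to a rule that sends private advice to the vehicles, which do not see the queues, and tips to the operator. We study stationary equilibria as $F\to\infty$ with all other parameters fixed, assuming that misbehavior pays in the absence of inspection. If total demand is below the capacity of the general lane, the optimal fraction has order $1/(F\ln F)$. If it is above that capacity, the optimal fraction has order $1/F^2$, and it is achieved by persuading high-priority vehicles to form rare traffic jams. We find the leading constant in both regimes. If the misbehavior of both classes is counted, the optimal order is $1/(F\ln F)$ in both. The lower bounds allow confidential reports by the vehicles and countable memory. The matching constructions use three messages and finite memory, and they meet the bounds in every stationary equilibrium.
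\end{abstract}

\section{Introduction}
A highway with Vehicle-to-Infrastructure (V2I) communications admits a vehicle to a priority lane on the basis of what the vehicle tells a road-side unit (RSU). Wu, Jin, Amin and Jaillet \cite{wjaj} model the resulting enforcement problem as a signaling game. A low-priority vehicle can claim high priority. The operator can inspect it at a cost, and collects a fine $F$ if the claim is false. When misbehavior is cheap and $F$ is large, their game has a unique equilibrium. No high-priority vehicle misbehaves in it, and a fraction $\hs=\Theta(1/F)$ of the low-priority vehicles do. As in tax compliance games \cite{grw}, this is the fraction at which inspection just pays for itself.

In that model the RSU only listens. However, an RSU can also measure the queues and talk to each vehicle separately. In this paper we ask how far the rate $\hs$ can be improved by using this ability. We work in the M/M/1 setting of \cite[Sec.~5]{wjaj} and leave all payoffs unchanged. The RSU follows a publicly known messaging rule. It cannot make payments, observe types, close lanes or order inspections. Vehicles do not see the queues, and the operator inspects only when it is in her interest to do so.

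We answer the question for stationary equilibria, in the limit of a large fine with the other parameters fixed. If high-priority vehicles must stay in their lane, as they do in \cite{wjaj}, advice can divide $\hs$ by a factor of order $\ln F$ and by no more. Without this requirement there are two regimes. When the general lane could carry the whole demand, the best factor is still logarithmic. When it could not, the best factor is of order $F$, so misbehavior by low-priority vehicles falls to $\Theta(1/F^2)$. We obtain the leading constant in each of these three cases. The rate $1/F^2$ survives if the operator sees the queues. It requires a fraction of order at least $1/(F\ln F)$ of the high-priority vehicles to leave their lane, and that order is attained as well.

The improvement comes from using the queue as a means of payment. The RSU flags a few vehicles for the operator, and it advises just enough of them to misbehave that inspecting flagged vehicles is profitable. These decoys follow the advice because the same advice is given to vehicles that can bypass a long queue. To make such queues long enough, the RSU occasionally advises high-priority vehicles to join them. It repays that class with warnings about congestion in its own lane. The lower bounds rest on a conservation law for the two queues, which limits what any such chain of transfers can deliver.

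Two lines of earlier work are closest. Rahman \cite{rahman} motivates a monitor by secretly asking the monitored agent to deviate, and our decoys are his idea. Pollrich \cite{pollrich} characterizes optimal mediated contracts for an auditor who cannot commit. Both use a mediator in the sense of \cite{myerson}, and both have contractual payments available. The second line is information design \cite{kg,bm} in unobservable queues, developed by Lingenbrink and Iyer \cite{li} and, for two user classes, by Anunrojwong, Iyer and Manshadi \cite{aim}. We take from them the use of balance equations together with steady-state incentive constraints. Their models have one queue and no inspector. Hern\'andez and Neeman \cite{hn} apply persuasion to enforcement, with an authority that commits to its allocation of enforcement resources. To our knowledge, neither the optimal rates found here nor the transition between them has appeared before.

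\section{Modeling Congestion and Misbehavior}
Vehicles arrive in a Poisson stream of rate $\lambda$. Each independently has type $h$ with probability $\theta\in(0,1)$ and type $l$ otherwise. There are two first-come-first-served servers $\sH$ and $\sL$, meant for types $h$ and $l$, with exponential service rates $\mu_\sH$ and $\mu_\sL$. Put $\lambda_\sH=\theta\lambda$, $\lambda_\sL=(1-\theta)\lambda$ and $\rho_j=\lambda_j/\mu_j$.

Let $V>0$ be the value of time and $v_j=V/\mu_j$. A vehicle that joins server $j$ behind $n_j$ others has expected travel cost $v_j(n_j+1)$. The saving from taking $\sH$ instead of $\sL$ is therefore
\[
\Delta=v_\sL(n_\sL+1)-v_\sH(n_\sH+1).
\]
A vehicle \emph{misbehaves} if it takes the server of the other type. This costs it $p_l>0$ or $p_h\ge0$, according to its type. We write $\sigma_l$ and $\sigma_h$ for the fractions of the two types that misbehave. We assume:
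\begin{enumerate}
\item[(A1)] $\rho_\sH<1$ and $\rho_\sL<1$.
\item[(A2)] $g:=\Delta_0-p_l>0$, where $\Delta_0=V/(\mu_\sL-\lambda_\sL)-V/(\mu_\sH-\lambda_\sH)$.
\end{enumerate}
If nobody misbehaves, the stationary queue lengths are independent and geometric, with means $\bar n_j=\rho_j/(1-\rho_j)$, and $\E\Delta=\Delta_0$. Thus (A2) says that misbehavior pays in the absence of inspection. If it fails and $\Delta_0\ge0$, full compliance is already an equilibrium.

\begin{remark}
All asymptotic notation refers to $F\to\infty$, where $F$ is the fine for type $l$. Every other parameter of the game is fixed, including the fine for type $h$. The error terms in our lower bounds are uniform over messaging rules and equilibria. We write $\E[X;\mathcal E]$ for $\E[X\mathbf 1_{\mathcal E}]$.
\end{remark}

\section{Signaling game with roadside advice}
An inspection costs the operator $d>0$ and reveals the vehicle's type. A detected vehicle pays her $F>d$ if it has type $l$, and $F_h\ge0$ if it has type $h$. Each vehicle minimizes the expected sum of its travel cost, misbehavior cost and fine. The operator maximizes expected fines less inspection costs. These are the payoffs of \cite{wjaj}.

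The RSU has a memory $w$ in a countable set and observes the \emph{state} $(n_\sH,n_\sL,w)$. A \emph{scheme} specifies its behavior in the following steps, which take place at each arrival.
\begin{enumerate}
\item The vehicle, knowing only its type, sends a costless confidential \emph{report}.
\item The RSU draws a \emph{message} $M$ for the vehicle, from a law that depends on the state and the report.
\item The vehicle chooses a server.
\item The RSU draws a \emph{tip} $Z$ and a new memory, from a law that depends on the state, the report, the message and the server.
\item The operator sees the server and the tip, and decides whether to inspect.
\end{enumerate}
Reports, messages and tips lie in countable sets. The memory may also be updated at departures. A strategy for a type consists of a report and a rule for choosing the server, both possibly randomized. Given these strategies, the state is a Markov chain.

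\begin{definition}
A \emph{stationary perfect Bayesian equilibrium (PBE)} of a scheme consists of strategies for the two types and the operator, and a distribution $\pi$ on states, with the following properties.
\begin{itemize}
\item \emph{Sequential rationality}: Each type's strategy is optimal for a vehicle that finds the state distributed as $\pi$. The operator's decision is optimal after every observation of positive probability.
\item \emph{Consistency}: The distribution $\pi$ is stationary for the induced chain and has $\E n_\sH,\E n_\sL<\infty$. Beliefs are derived from $\pi$ and the strategies by Bayes' rule.
\end{itemize}
\end{definition}
The use of $\pi$ is justified because Poisson arrivals see time averages \cite{wolff}. All probabilities and expectations below refer to an arrival in steady state. None of our results needs a restriction on off-path beliefs.

We record two facts. First, let $P_t(z)$ be the probability that a vehicle of type $t$ takes $\sH$ and generates the tip $z$. The operator's profit from inspecting after $(\sH,z)$ has the sign of
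\begin{equation}\label{sign}
P_l(z)-\hs P_h(z),\qquad\text{where}\quad \hs=\frac{\theta d}{(1-\theta)(F-d)}.
\end{equation}

Second, the \emph{silent} scheme, with constant reports, messages and tips, is the game of \cite{wjaj}. For large $F$ it has the equilibrium found there: $\sigma_l=\hs$, $\sigma_h=0$, and vehicles on $\sH$ are inspected with probability $(\E\Delta-p_l)/F$. Call a scheme \emph{public} if it has no reports and the tip includes the message. Call it \emph{transparent} if the tip includes the queue lengths found by the vehicle. The silent scheme is public. Its equilibrium persists if it is made transparent, because the queue lengths then say nothing about the vehicle's type.

\section{Equilibrium Characterization}
Sec.~\ref{general} derives lower bounds that hold for all schemes. Sec.~\ref{regimes} constructs schemes that attain them.

\subsection{General properties of PBE}\label{general}
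Let $a_l$ and $a_h$ be the probabilities of misbehavior of the two types, as functions of the state. Thus $\sigma_t=\E a_t$. Let $f=\lambda_\sL a_l-\lambda_\sH a_h$ be the net flow diverted from $\sL$ to $\sH$. The first lemma does not involve incentives.

\begin{lemma}\label{queue}
There are a constant $C$ and a nondecreasing function $\psi$ with $\psi(u)\to0$ as $u\to0$, depending only on the arrival and service rates, with the following property. For any scheme, strategies and stationary distribution with finite means, and any integer $k\ge0$:
\begin{enumerate}
\item[(a)] $-C\sigma_l\le\Pp(n_\sL\ge k)-\rho_\sL^k\le C\sigma_h$, and $\Pp(n_\sL\ge k)\le(\lambda/\mu_\sL)^k$;
\item[(b)] $\E[f(n_\sL+1)]=(\mu_\sL-\lambda_\sL)(\bar n_\sL-\E n_\sL)$;
\item[(c)] $\E[f(n_\sL+1)]\le\lambda_\sL\big(k\sigma_l+\Pp(n_\sL\ge k)\big)$;
\item[(d)] $\E[(1-\chi)(n_\sL+1)]\ge\bar n_\sL+1-\psi(\sigma_l+\E\chi)$ for every random variable $\chi\in[0,1]$.
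\end{enumerate}
The same holds with $(\sL,l,f)$ and $(\sH,h,-f)$ interchanged.
\end{lemma}
\begin{proof}
Balancing the flows between levels $i$ and $i+1$ gives
\begin{equation}\label{cut}
\E[f;n_\sL=i]=\lambda_\sL\Pp(n_\sL=i)-\mu_\sL\Pp(n_\sL=i+1).
\end{equation}
Summing over $i\ge k$, we get $\Pp(n_\sL\ge k+1)=\rho_\sL\Pp(n_\sL\ge k)-\E[f;n_\sL\ge k]/\mu_\sL$. The last expectation lies in $[-\lambda_\sH\sigma_h,\lambda_\sL\sigma_l]$, and it is at least $-\lambda_\sH\Pp(n_\sL\ge k)$. Induction gives (a) with $C=\lambda/\min_j(\mu_j-\lambda_j)$.

Summing \eqref{cut} with weights $i+1$ gives (b). With weights $(i+1-k)_+$ it gives
\[
\E[f(n_\sL+1-k)_+]=\lambda_\sL\Pp(n_\sL\ge k)-(\mu_\sL-\lambda_\sL)\E(n_\sL-k)_+ .
\]
Adding $\E[f\min\{n_\sL+1,k\}]\le k\lambda_\sL\sigma_l$ proves (c).

The left side of (d) equals $\sum_{k\ge0}\E[1-\chi;n_\sL\ge k]$. By (a) this is at least $\sum_{k\ge0}(\rho_\sL^k-C\sigma_l-\E\chi)_+$. So we can take $\psi(u)=\max_j\sum_{k\ge0}\min\{\rho_j^k,(C+1)u\}$.
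\end{proof}

Next we turn to incentives. Let $\kappa_t$ be the probability that a vehicle of type $t$ takes $\sH$ and is inspected.

\begin{lemma}\label{incentive}
In any PBE,
\begin{gather}
\E[a_l(\Delta-p_l)]\ge F\kappa_l,\qquad \E[a_h\Delta]\le0,\qquad \kappa_l\ge\hs\kappa_h,\label{ic1}\\
\E[a_l(\Delta-p_l)]-F\kappa_l\ge\E\Delta-p_l-F\kappa_h.\label{ic2}
\end{gather}
\end{lemma}
\begin{proof}
The three inequalities in \eqref{ic1} hold because type $l$ could always take $\sL$, type $h$ could always take $\sH$, and the operator could stop inspecting on $\sH$. Type $l$ could also copy the whole strategy of type $h$. Relative to always taking $\sL$, this earns $\E[(1-a_h)(\Delta-p_l)]-F\kappa_h$. That is at least the right side of \eqref{ic2}, because $\E[a_h\Delta]\le0$.
\end{proof}

A vanishing amount of misbehavior can change the mean queue lengths substantially, by building rare but very long queues. One might hope to make $\sH$ unattractive in this way and dispense with inspection. The next lemma shows that no equilibrium does so.

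\begin{lemma}\label{tempt}
There is a constant $C'$ such that, in any PBE and for any random variable $\chi\in[0,1]$,
\[
\E[(1-\chi)\Delta]\ge\Delta_0-C'\psi(\sigma_l+\E\chi).
\]
\end{lemma}
\begin{proof}
Applying Lemma \ref{queue}(b) to both servers gives the conservation law
\[
\E[f\Delta]=V(1-\rho_\sL)(\bar n_\sL-\E n_\sL)+V(1-\rho_\sH)(\bar n_\sH-\E n_\sH).
\]
The left side is nonnegative by \eqref{ic1}, and $\bar n_\sL-\E n_\sL\le\psi(\sigma_l)$ by Lemma \ref{queue}(d). Hence
\[
\E[(1-\chi)(n_\sH+1)]\le\E n_\sH+1\le\bar n_\sH+1+\psi(\sigma_l)/(1-\rho_\sH).
\]
Combine this with Lemma \ref{queue}(d) for server $\sL$.
\end{proof}

We can now prove the lower bounds. Put $\gamma_j=v_j/\ln(1/\rho_j)$. If $\lambda<\mu_\sL$, put also $\gamma=v_\sL/\ln(\mu_\sL/\lambda)$.

\begin{proposition}\label{lower}
Assume (A1)--(A2). Every PBE of every scheme satisfies:
\begin{enumerate}
\item[(i)] $\sigma_l\ge(1-o(1))\,\hs g/F$;
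\item[(ii)] $\lambda_\sL\gamma_\sL\sigma_l+\lambda_\sH\gamma_\sH\sigma_h\ge(1-o(1))\,\lambda_\sL\hs g/\ln F$;
\item[(iii)] $\sigma_l\ge(1-o(1))\,\hs g/(\gamma\ln F)$, provided that $\lambda<\mu_\sL$.
\end{enumerate}
\end{proposition}
\begin{proof}
All three claims are immediate if $\sigma_l>\hs$, so assume $\sigma_l\le\hs$. By \eqref{ic2} and Lemma \ref{tempt} with $\chi=a_l$, we have $F\kappa_h\ge\E[(1-a_l)(\Delta-p_l)]\ge g-o(1)$. Then \eqref{ic1} gives
\begin{equation}\label{key}
\E[a_l\Delta]\ge F\kappa_l\ge(1-o(1))\,\hs g.
\end{equation}
Since $\sigma_l\ge\kappa_l$, this proves (i).

For (ii), apply Lemma \ref{queue}(a,c) to each server $j$, with $k=\lceil\ln(F\ln F)/\ln(1/\rho_j)\rceil$. The result is
\[
\E[f\Delta]\le(1+o(1))(\lambda_\sL\gamma_\sL\sigma_l+\lambda_\sH\gamma_\sH\sigma_h)\ln F+O(\sigma_l+\sigma_h)+O\big(1/(F\ln F)\big).
\]
The second term is absorbed by the first, and the third is $o(\hs)$. Also $\E[f\Delta]\ge\lambda_\sL\E[a_l\Delta]$ by \eqref{ic1}. Now use \eqref{key}.

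For (iii), take $k=\lceil\ln(F\ln F)/\ln(\mu_\sL/\lambda)\rceil$. By Lemma \ref{queue}(a),
\[
\E[a_l\Delta]\le v_\sL\big(k\sigma_l+\E(n_\sL+1-k)_+\big)\le(1+o(1))\gamma\sigma_l\ln F+O\big(1/(F\ln F)\big),
\]
and \eqref{key} applies again.
\end{proof}

The next proposition gives two cases in which the order found in \cite{wjaj} cannot be improved at all.

\begin{proposition}\label{secrecy}
Assume (A1)--(A2). Then $\sigma_l=\Omega(1/F)$ in every PBE of a public scheme. If $\lambda<\mu_\sL$, the same holds for transparent schemes.
\end{proposition}
\begin{proof}
In a public scheme, consider a message $m$ with $\E[\Delta\mid M=m]>p_l$. Type $h$ takes $\sH$ after $m$. If type $l$ did so with probability less than $\hs$, then by \eqref{sign} nobody on $\sH$ would be inspected after $m$. Type $l$ would then take $\sH$ with probability one, a contradiction. So $\sigma_l\ge\hs\,\E\chi$, where $\chi$ is the indicator of such messages. Since $\E[(1-\chi)\Delta]\le p_l$, Lemma \ref{tempt} bounds $\sigma_l+\E\chi$ below by a positive constant. The first claim follows.

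In a transparent scheme, we may assume $\sigma_l\le\hs$. Let $u$ be the probability, given the queue lengths, that a type $l$ vehicle takes $\sH$ and is not inspected. A tip $z$ is inspected with certainty unless $P_l(z)\le\hs P_h(z)$. Summing over the tips that carry given queue lengths shows that $u\le\hs$. Hence $\E u^2\le\hs\sigma_l$. Splitting $\E[a_l\Delta]$ into its uninspected and inspected parts, and using Cauchy--Schwarz on the first,
\[
F\kappa_l\le\E[a_l\Delta]\le\big(\hs\sigma_l\,\E\Delta_+^2\big)^{1/2}+F\kappa_l/2+\E[\Delta;\Delta>F/2].
\]
If $\lambda<\mu_\sL$, Lemma \ref{queue}(a) shows that $\E\Delta_+^2=O(1)$ and that the last term is exponentially small in $F$. Then \eqref{key} gives $\sigma_l=\Omega(\hs)$.
\end{proof}

\subsection{Equilibrium regimes}\label{regimes}
What advice can achieve depends on whether the total demand can overload server $\sL$. We call the demand \emph{light} if $\lambda<\mu_\sL$, \emph{critical} if $\lambda=\mu_\sL$, and \emph{heavy} if $\lambda>\mu_\sL$.

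One family of schemes covers all regimes. It has no reports and three messages: $0$ (take your own server), $\up$ (take $\sH$) and $\dn$ (take $\sL$). The tip is one bit, which says whether the vehicle is \emph{flagged}. The vehicle does not see this bit. The scheme has probabilities $s,\alpha,q,\nu$ and integers $J,K,R,N$ as parameters. It is either \emph{active} or \emph{passive}, and it moves through three phases.
\begin{itemize}
\item[-] \emph{Idle.} Each arrival is flagged with probability $s$. A flagged vehicle receives $\up$ with probability $\alpha$, and is then called a \emph{decoy}. An unflagged vehicle that finds $n_\sL=0$ and $n_\sH\ge J$ receives $\dn$ with probability $q$; we call this a \emph{warning}. All others receive $0$. After the vehicle joins, the RSU tosses an independent coin with success probability $\nu$. On success it starts a build phase, provided that $n_\sL<K$.
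\item[-] \emph{Build.} Each arrival receives $\dn$ if the scheme is active, and $0$ if it is passive. The phase ends when $n_\sL$ reaches $K$ or when $R$ vehicles have joined the servers, whichever comes first. If at that moment $n_\sL=K$ and $n_\sH\le\sqrt K$, a release phase starts. Otherwise the RSU returns to idle.
\item[-] \emph{Release.} The next $N$ arrivals receive $\up$. The RSU then returns to idle.
\end{itemize}
Vehicles are flagged only in the idle phase. A passive scheme has $q=0$, so it never sends $\dn$.

Let $\sigma^*(F)$ be the infimum of $\sigma_l$ over all schemes and all their PBE. Let $\sigma^\circ(F)$ be the infimum over PBE with $\sigma_h=0$, and let $\sigma^{\rm tr}(F)$ be the infimum over PBE of transparent schemes.

\begin{theorem}\label{main}
Assume (A1)--(A2), and let $F\to\infty$ with all other parameters fixed.
\begin{enumerate}
\item[(a)] In every regime, $\displaystyle\sigma^\circ(F)\sim\frac{\hs g}{\gamma_\sL\ln F}$.
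\item[(b)] Under light demand, $\displaystyle\sigma^*(F)\sim\frac{\hs g}{\gamma\ln F}$.
\item[(c)] Under critical demand, $\sigma^*(F)=\Theta(1/F^2)$.
\item[(d)] Under heavy demand, $\displaystyle\sigma^*(F)\sim\sigma^{\rm tr}(F)\sim\frac{\hs g}{F}\sim\frac{\theta dg}{(1-\theta)F^2}$. This rate is attained with $\sigma_h=\Theta(1/(F\ln F))$, and it cannot be attained with $\sigma_h$ of smaller order.
\end{enumerate}
In each case the rate is attained by schemes of the family above, with the queue lengths added to the tip in the transparent case. These schemes have a PBE, and in every PBE all vehicles follow their messages.
\end{theorem}
Appendix A contains the proof. Table \ref{summary} collects the orders given by Theorem \ref{main}, Proposition \ref{secrecy} and the silent scheme.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Class of schemes & Light demand & Heavy demand\\
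\hline
Silent \cite{wjaj}, or public & $1/F$ & $1/F$\\
Any, subject to $\sigma_h=0$ & $1/(F\ln F)$ & $1/(F\ln F)$\\
Transparent & $1/F$ & $1/F^2$\\
Any & $1/(F\ln F)$ & $1/F^2$\\
\hline
\end{tabular}
\caption{Optimal order of the misbehavior rate $\sigma_l$.}\label{summary}
\end{table}

The regimes can be read from \eqref{key}. When misbehavior is rare, its total time savings must be worth about $\hs g$ or more per type $l$ vehicle, since they have to cover the fines that finance inspection. The number of misbehaving vehicles can therefore fall only if each of them saves more. Under light demand the queue at $\sL$ has a geometric tail, so savings of order $\ln F$ are the largest available often enough. Under heavy demand the RSU can build queues of any length, and then only the decoys count.

The analysis has three further consequences.
\begin{itemize}
\item[-] In \cite[Proposition 1]{wjaj}, type $h$ never misbehaves. Insisting on this property multiplies the optimal $\sigma_l$ by a constant under light demand, and by a factor of order $F/\ln F$ under heavy demand.
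\item[-] The infimum of the overall misbehavior rate $(1-\theta)\sigma_l+\theta\sigma_h$ has order $1/(F\ln F)$ in every regime. This follows from Proposition \ref{lower}(ii) and Theorem \ref{main}(a).
\item[-] Long queues are necessary. By \eqref{key}, in any PBE with $\sigma_l=O(1/F^2)$, the misbehaving type $l$ vehicles bypass a queue of mean length $\Omega(F)$.
\end{itemize}

\section{Toll Evasion Example}
Advice also matters at the parameter values of \cite[Sec.~5]{wjaj}. These are $\lambda=2400$ and $\mu_\sH=\mu_\sL=1700$ veh/hr, $\theta=0.3$, $V=50$ USD/hr, and $F=100$, $d=5$, $p_l=0.5$ USD. The demand is heavy, $v_\sH=v_\sL=1/34$, $\rho_\sL=84/85$, and $\hs=3/133\approx2.26\%$.\footnote{The value printed in \cite{wjaj} is $2.15\%$. We use the value given by their formula.} We show that
\[
0.58\%<\sigma^\circ(100)<0.64\%.
\]
Put $\xi=(84/85)^{85}\approx0.365705$.

For the upper bound we use a memoryless scheme. Send $\up$ with probability $1/4$ when $n_\sL\ge85$, and send $0$ in all other cases. Flag the vehicle with probability $0.02$ after $\up$ and $0.0054$ after $0$. Suppose that the vehicles follow their messages and that the operator inspects exactly the flagged vehicles on $\sH$. Then $n_\sL$ is a birth--death chain, with
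\[
\sigma_l=\frac{\xi}{4(22-21\xi)}\approx0.006384,\quad \E[n_\sL+1\mid\up]\approx88.864,\quad \E[n_\sL+1\mid0]\approx37.012.
\]
Given the path of $n_\sL$, arrivals to $\sH$ are Poisson with rate between $720$ and $1140$. So the mean of $n_\sH+1$ given either message lies in $[1.734,3.036]$. It follows that
\[
\E[\Delta\mid\up]>2.52>p_l+0.02F,\qquad 0<\E[\Delta\mid0]<1.038<p_l+0.0054F.
\]
Moreover, $\Pp(\up\mid\text{flagged})>0.0232>\hs>\Pp(\up\mid\text{unflagged})$. Hence these strategies form a PBE. We do not claim uniqueness for this particular scheme.

For the lower bound, take any PBE with $\sigma_h=0$. Since $\hs<1$, Lemma \ref{incentive} implies $\E[a_l(\Delta-p_l)]\ge\hs(\E\Delta-p_l)$. Let $X=\E[a_l(n_\sL+1)]$ and $Y=\E[a_l(n_\sH+1)]$. By Lemma \ref{queue}(b), this inequality reads
\[
X-Y-17\sigma_l\ge\hs\big(68-84X-(85+84Y)/49\big).
\]
As $Y\ge0$ and $84\hs<49$, we get $2.895X\ge17\sigma_l+1.494$.

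On the other hand, \eqref{cut} gives $\Pp(n_\sL=0)=(1+84\sigma_l)/85$ and $\Pp(n_\sL=i+1)\le\rho_\sL\Pp(n_\sL=i)$. Hence $\Pp(n_\sL\ge k)\ge\rho_\sL^k-84\sigma_l(1-\rho_\sL^k)$. Summing over $1\le k\le85$ and using $\E n_\sL=84(1-X)$ yields $X\le\xi+(1+84\xi)\sigma_l$. The two bounds on $X$ give $\sigma_l>0.0058$.

Thus, with every toll payer staying in the tolled lanes, advice can divide evasion in this example by $3.5$, but not by $3.9$.

\section{Concluding remarks}
We have determined, for large fines, how far roadside messages can lower equilibrium misbehavior in the M/M/1 inspection game of \cite{wjaj}. The gain is logarithmic in the fine under light demand and linear under heavy demand. The linear gain needs very long, deliberately created queues, so it is best read as a limit on what messages can do. The simple scheme of Sec.~5 needs no such queues. Our results assume that the RSU is committed to its rule and that the vehicles hold steady-state beliefs. Under critical demand, the leading constant and the optimal order for transparent schemes remain open.

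\begin{appendices}
\section{Proof of Theorem \ref{main}}
All lower bounds in the theorem, including the one on $\sigma_h$ in (d), follow from Proposition \ref{lower}. We prove the upper bounds. Throughout, $F$ is sufficiently large.

\paragraph{Parameters.}
Fix $\epsilon\in(0,1/2)$. Let $\delta=v_\sL/\big(2(v_\sL\mu_\sL/\lambda+v_\sH)\big)$. Let $\omega=\omega(F)\le F^{1/4}$ be any function that tends to infinity. The scheme is passive in case (a) and active in the other cases. Its parameters, and an auxiliary number $D$, are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
&K&R&N&D\\ \hline
\text{(a)}&\lfloor(1-\epsilon)\ln F/\ln(\mu_\sL/\lambda_\sL)\rfloor&\lceil F^{1-\epsilon/2}\rceil&1&v_\sL K\\
\text{(b)}&\lfloor(1-\epsilon)\ln F/\ln(\mu_\sL/\lambda)\rfloor&\lceil F^{1-\epsilon/2}\rceil&1&v_\sL K\\
\text{(c)}&\lceil F/\omega^2\rceil&\lceil\omega K^2\rceil&\lceil\delta K\rceil&v_\sL K/2\\
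\text{(d)}&\lceil F\ln F\rceil&\lceil2\lambda K/(\lambda-\mu_\sL)\rceil&\lceil\delta K\rceil&v_\sL K/2
\end{array}
\]
In case (d) the tip may or may not include the queue lengths, and the proof covers both versions. In all cases set
\[
s=\frac{(1+\epsilon)g}{F},\qquad\alpha=(1+\epsilon)\hs,\qquad\nu=\frac{(1+\epsilon)Fs\alpha}{ND},\qquad\eta=\nu(R+N)K.
\]
Then $\nu N=\Theta(1/(FK))=o(\hs)$. The number $\eta$ has order $F^{-\epsilon/2}$ in (a) and (b), order $1/\omega$ in (c), and order $1/F$ in (d). In particular, $\eta\to0$ and $1/F=O(\eta)$. For active schemes set
\[
J=\Big\lceil\frac{\ln(1/\eta)}{4\ln(1/\rho_\sH)}\Big\rceil,\qquad G=(1-\rho_\sL)\rho_\sH^J=\Theta(\eta^{1/4}),\qquad q=\frac{2v_\sL\eta}{v_\sH JG}=O(\eta^{3/4}).
\]

Whatever the vehicles do, in steady state we have
\begin{equation}\label{rare}
\Pp(\text{build})\le\nu R,\qquad\Pp(\text{release})\le\nu N,\qquad\Pp(M\ne0)+\Pp(\text{not idle})=O(\eta^{3/4}).
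\end{equation}
Also, an arrival in a build phase finds $n_\sL<K$. An arrival in a release phase finds $n_\sL<K+N$ and $n_\sH<\sqrt K+N$, and both bounds are $O(K)$.

\paragraph{Steady-state estimates.}
To count warnings we need the joint law of the two queues.

\begin{lemma}\label{tv}
In any steady state, the law of $(n_\sH,n_\sL)$ is within total variation distance $O(\sqrt{\sigma_l+\sigma_h})$ of its stationary law under full compliance.
\end{lemma}
\begin{proof}
Let $\zeta=\sigma_l+\sigma_h$; we may assume $\zeta\le1$. Run three systems with the same arrivals, types and service clocks: the given stationary system, a compliant system with the same initial queue lengths, and a stationary compliant system. The first two agree up to time $t\ge1$ unless some vehicle misbehaves, which has probability at most $\lambda\zeta t$.

The two compliant copies of server $j$ agree once the longer one has emptied. From length $k$ this takes mean time $k/(\mu_j-\lambda_j)$. By Markov's inequality, they differ at time $t$ with probability $O\big((\E\min\{n_j,t\}+\bar n_j)/t\big)$. This is $O(1/t+\zeta)$ by Lemma \ref{queue}(a). Take $t=\zeta^{-1/2}$, or let $t\to\infty$ if $\zeta=0$.
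\end{proof}

Let $x$ be the probability that type $l$ takes $\sH$ after message $0$. The following estimates are uniform over the strategies that satisfy the stated conditions and over their steady states with finite means. They do not assume equilibrium.

\begin{lemma}\label{est}
Suppose that type $h$ follows message $0$.
\begin{enumerate}
\item[(i)] We have $\E[\Delta\mid M=0]\le\Delta_0+o(1)$.
\item[(ii)] If $x\le2\hs$ and the scheme is active, then $\Pp(\text{warning})=(2+o(1))v_\sL\eta/(v_\sH J)$ and $\E[\Delta+p_h+F_h;M=\dn]<0$.
\item[(iii)] If $x\le2\hs$ and both types follow $\dn$ whenever it is sent, then $\E[\Delta;M=0]>0$. Moreover, for any given nonnegative $\phi=o(K)$,
\[
\E[\Delta-p_l;M=\up]>F\,\Pp(\text{decoy})+\phi\,\Pp(\text{release}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Type $h$ joins $\sL$ only if $M\ne0$. By Lemma \ref{queue}(b),
\[
(\mu_\sL-\lambda_\sL)(\E n_\sL-\bar n_\sL)\le\lambda\E[n_\sL+1;M\ne0]\le\lambda\big(s\E[n_\sL+1]+q+O(\eta)\big).
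\]
The three terms account for decoys, warnings, and the two non-idle phases. Hence $\E n_\sL\le\bar n_\sL+o(1)$. By \eqref{rare} we have $\sigma_h=o(1)$, so Lemma \ref{queue}(d) gives $\E[n_\sH+1;M=0]\ge\bar n_\sH+1-o(1)$. Since $\Pp(M=0)\to1$, the claim follows.

(ii) Now $\sigma_l+\sigma_h=O(\eta^{3/4})$. Lemma \ref{tv} and \eqref{rare} give
\[
\Pp(\text{idle},\ n_\sL=0,\ n_\sH\ge J)=G+O(\eta^{3/8})=(1+o(1))G.
\]
Multiplying by $(1-s)q$ gives the probability of a warning. At a warning, $\Delta\le v_\sL-v_\sH J$, and $J\to\infty$. So warnings contribute at most $-(2-o(1))v_\sL\eta$ to the expectation. The build phase contributes at most $\nu R(v_\sL K+p_h+F_h)\le(1+o(1))v_\sL\eta$. The sum is negative.

(iii) Type $l$ joins $\sH$ only after message $0$, as a decoy, or in a release phase. By Lemma \ref{queue}(b),
\[
(\mu_\sH-\lambda_\sH)(\E n_\sH-\bar n_\sH)\le\lambda\big((2\hs+s)\E[n_\sH+1]+O(\eta)\big).
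\]
Hence $\E n_\sH\le\bar n_\sH+o(1)$. Together with Lemma \ref{queue}(d) and \eqref{rare}, this shows that $\E[\Delta;M=0]$ and $\E[\Delta;\text{idle}]$ are both at least $\Delta_0-o(1)>0$. Every idle arrival is a decoy with the same probability $s\alpha$, so
\begin{equation}\label{decoy}
\E[\Delta-p_l-F;\text{decoy}]\ge-s\alpha(F+p_l).
\end{equation}

We next show that a successful coin toss leads to a release phase with probability $1-o(1)$. We have $\sigma_l+\sigma_h=o(1)$ and $\Pp(\text{idle})\to1$. So by Lemma \ref{queue}(a), with probability $1-o(1)$ both queues are at most $\sqrt K/2$ at the toss. Condition on such initial lengths, and ignore the limit $R$ for the moment.

During the build phase the servers are independent M/M/1 queues, with arrival rate $b$ at $\sL$ and $\lambda-b$ at $\sH$. Here $b=\lambda$ for an active scheme and $b=\lambda_\sL(1-x)$ for a passive one. Let $\tau$ be the time at which $n_\sL$ reaches $K$. It is independent of server $\sH$, whose load is at most $\rho_\sH+o(1)$. Thus $n_\sH(\tau)$ is at most its initial value plus a nonnegative variable of mean $O(1)$. Hence $n_\sH(\tau)\le\sqrt K$ with probability $1-o(1)$.

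The mean passage time of $n_\sL$ from $k$ to $k+1$ is $b^{-1}\sum_{i=0}^k(\mu_\sL/b)^i$. So the mean number of arrivals up to time $\tau$ is
\[
\lambda\E\tau\le\frac\lambda b\sum_{k=0}^{K-1}\sum_{i=0}^k(\mu_\sL/b)^i.
\]
This is $O(F^{1-\epsilon})$ in (a) and (b), where in (a) we use $Kx\to0$. It is $O(K^2)$ in (c). In these three cases it is $o(R)$, so by Markov's inequality level $K$ is reached within $R$ arrivals with probability $1-o(1)$. In (d), the length of $\sL$ after $R$ arrivals to it is at least $R$ minus the number of rings of its service clock. By the law of large numbers, this difference is $(2+o(1))K$ in probability, and the same conclusion holds. Therefore $\Pp(\text{release})=(1-o(1))\nu N$.

The $i$th vehicle of a release phase finds $n_\sH+1\le\sqrt K+i$, and it finds $n_\sL$ with mean at least $K-i\mu_\sL/\lambda$. Hence
\[
\E[\Delta\mid\text{release}]\ge v_\sL K-v_\sH\sqrt K-N(v_\sL\mu_\sL/\lambda+v_\sH)=(1-o(1))D.
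\]
It follows that $\E[\Delta-p_l-\phi;\text{release}]\ge(1-o(1))\nu ND=(1+\epsilon-o(1))Fs\alpha$. Adding \eqref{decoy} gives a positive number, as claimed.
\end{proof}

\paragraph{In every PBE, the vehicles follow their messages.}
Take any PBE.

\emph{Step 1: type $h$ follows $0$.} Otherwise $\E[\Delta\mid M=0]\le0$, which forces $x=0$ because $p_l>0$. Then $\sigma_l=o(1)$ by \eqref{rare}. Lemma \ref{tempt} now gives $\E[\Delta;M=0]\ge\Delta_0-o(1)>0$, a contradiction. By Lemma \ref{est}(i), the gain of type $l$ from taking $\sH$ after message $0$ is therefore at most $g+o(1)$ before fines.

\emph{Step 2: $x\le2\hs$.} Suppose that $x>2\hs$. The tip does not depend on the server chosen. So every tip $z$ with $\Pp(M=0\mid Z=z)\ge1/2$ has $P_l(z)>\hs\Pp(Z=z)\ge\hs P_h(z)$, and by \eqref{sign} it leads to inspection on $\sH$. The other tips have total probability at most $2\Pp(M\ne0)=o(1)$. A type $l$ vehicle that takes $\sH$ after message $0$ thus expects a fine of $(1-o(1))F$. This exceeds its gain, a contradiction.

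\emph{Step 3: both types follow $\dn$.} By Lemma \ref{est}(ii), both strictly prefer $\sL$ after this message, even if every vehicle on $\sL$ is inspected.

\emph{Step 4: both types follow $\up$.} By Lemma \ref{est}(iii), it suffices to bound the expected fine of a type $l$ vehicle that takes $\sH$ in a release phase by some $\phi=o(K)$. In case (d), take $\phi=F$. In the other cases this fine equals $Fr$, where $r$ is the probability of inspecting an unflagged vehicle on $\sH$. If $x>0$, then Step 1 gives $Fr\le g+o(1)$, because a vehicle with message $0$ is unflagged with probability $1-o(1)$. If $x=0$, then $P_l(\text{unflagged})\le\nu N=o(\hs)$ and $P_h(\text{unflagged})\to1$, so $r=0$ by \eqref{sign}. Thus $\phi=2g$ works.

\emph{Step 5: type $l$ follows $0$.} By Step 4, in every idle state a flagged type $l$ vehicle takes $\sH$ with probability at least $\alpha>\hs$. By \eqref{sign}, all flagged vehicles on $\sH$ are inspected, whether or not the tip includes the queue lengths. A vehicle with message $0$ is flagged with probability $s(1-\alpha)\Pp(\text{idle})/\Pp(M=0)=(1+o(1))s$. So taking $\sH$ after message $0$ carries an expected fine of at least $(1+\epsilon-o(1))g$ for type $l$. This exceeds the gain, and hence $x=0$.

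\paragraph{A PBE exists.}
Let all vehicles follow their messages. The arrival rate at $\sL$ is at most $\lambda_\sL$ when $n_\sL\ge K$. The arrival rate at $\sH$ is at most $\lambda_\sH+s\alpha\lambda_\sL<\mu_\sH$ when $n_\sH\ge\sqrt K+N$. So the drift of $n_\sH^2+n_\sL^2$ is at most $c_1-c_2(n_\sH+n_\sL)$, for some $c_1,c_2>0$ that may depend on $F$. Since the memory is finite, the Foster--Lyapunov criterion gives a stationary distribution with finite means.

Let the operator play a best response, and let her not inspect off the equilibrium path. All hypotheses of Lemma \ref{est} hold, with $x=0$. Its part (iii) shows that type $h$ strictly prefers to follow $0$. Its part (i) and the payoff comparisons in Steps 3--5 show that following the message is strictly best in all other cases. So this is a PBE.

\paragraph{Misbehavior rates.}
In every PBE,
\[
\sigma_l=\Pp(M=\up)\le s\alpha+\nu N=(1+\epsilon)^2\frac{\hs g}{F}+(1+\epsilon)^3\frac{\hs g}{D}.
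\]
In (a) we have $\sigma_h=0$ and $D\sim(1-\epsilon)\gamma_\sL\ln F$. In (b) we have $D\sim(1-\epsilon)\gamma\ln F$. In (d) we have $D/F\to\infty$, and
\[
\sigma_h\le\Pp(\text{warning})+\nu R=O(\eta/J+\eta/K)=O\big(1/(F\ln F)\big),
\]
with a constant independent of $\epsilon$. Letting $\epsilon\to0$ sufficiently slowly as $F\to\infty$ proves (a), (b) and (d).

For (c), consider the schemes of our family that have a PBE and whose messages are followed in every PBE. Let $S(F)$ be the infimum, over these schemes, of the supremum of $F^2\sigma_l$ over their PBE. We have shown that $S(F)=O(\omega^2)$ for every admissible $\omega$. Suppose that $S(F_i)\to\infty$ along some sequence $F_i\to\infty$. Choose $\omega=\min\{S(F_i),F_i\}^{1/4}$ on this sequence and $\omega=F^{1/4}$ elsewhere. Then $S(F_i)=O(S(F_i)^{1/2})$, a contradiction. So $S(F)=O(1)$, which proves (c).\hfill$\square$
\end{appendices}

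\end{document}
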